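\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\newcommand{\p}{{\sf P}}
\newcommand{\e}{{\sf E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\LARGE\bf Estimation of the Kullback--Leibler divergence\\[0.2cm]
from strongly mixing observations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip0.5cm
{\small
{\bf Abstract} The $k$-nearest neighbor estimates of the Kullback--Leibler divergence between two densities in $\R^d$ are shown to be asymptotically unbiased and $L^r$-consistent, $r\ge1$, when the samples come from two independent, strongly mixing stationary sequences. Ties and near-ties have to be excluded, but the densities need only satisfy logarithmic moment conditions. For every such pair of densities we find the exact condition on the mixing rate $\alpha$. It is the convergence of $\sum_\tau \tau^{-1}(\log\tau)^{r-1}\Lambda(\alpha(\tau))$, where $\Lambda$ is the Neyman--Pearson power function of the pair. All polynomial rates satisfy this condition. When the series diverges, the conclusion fails for a reversible Markov chain. A result on the Kozachenko--Leonenko entropy estimates is obtained along the way.}

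\vskip0.2cm
\noindent
{\bf AMS (2020) Subject Classification} 60F25, 60G10, 62G20, 62M09

\section{Introduction}

Many procedures in statistics, information theory and machine learning compare two laws through their Kullback--Leibler divergence. If probability measures $\PP$ and $\QQ$ on $\R^d$ have densities $p$ and $q$ with respect to the Lebesgue measure $\mu$, this quantity is
$$
D(\PP\|\QQ):=\int_{\{p>0\}}p(x)\log\frac{p(x)}{q(x)}\,dx\in[0,\infty].
$$
In practice it is estimated from data. The data are often time series or simulation output, so successive observations are dependent.

Let $\mathbf X=(X_t)_{t\in\mathbb Z}$ and $\mathbf Y=(Y_t)_{t\in\mathbb Z}$ be strictly stationary sequences in $\R^d$, independent of each other, such that $X:=X_0$ has law $\PP$ and $Y:=Y_0$ has law $\QQ$. Throughout the paper both sequences have \emph{no ties}, that is,
$$
\p(X_0=X_j)=\p(Y_0=Y_j)=0,\qquad j\ge1 .
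$$
Fix $k,l\in\mathbb N$. For $n>k$, $m\ge l$ and $1\le i\le n$, let $R_{n,k}(i)$ be the Euclidean distance from $X_i$ to its $k$-th nearest neighbor among the other points of $X_1,\dots,X_n$. Let $V_{m,l}(i)$ be the distance from $X_i$ to its $l$-th nearest neighbor among $Y_1,\dots,Y_m$. We study the estimate
\begin{equation}\label{est}
\widehat D_{n,m}(k,l):=\psi(k)-\psi(l)+\frac1n\sum_{i=1}^n\log\frac{mV_{m,l}^d(i)}{(n-1)R_{n,k}^d(i)},
\end{equation}
where $\psi$ is the digamma function. It is due to Wang, Kulkarni and Verd\'u \cite{WKV} and builds on the entropy estimate of Kozachenko and Leonenko \cite{KL}.

Our starting point is the work of Bulinski and Dimitrov \cite{BD}. For i.i.d.\ samples they proved that \eqref{est} is asymptotically unbiased and $L^2$-consistent as $n,m\to\infty$. They assume no smoothness. Their conditions are a tail condition and the integrability of small positive and negative powers of, respectively, local maximal and minimal functions of $p$ and $q$. For the entropy estimate with $k=1$, i.i.d.\ data and finite entropy, Devroye and Gy\"orfi \cite{DG} later showed that $L^1$-consistency is equivalent to $\e\log^+\|X\|<\infty$.

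We remove the assumption of independence within the samples from both theorems of \cite{BD}. We also replace their power conditions by logarithmic ones and treat every exponent $r\ge1$. Dependence is measured by the strong mixing coefficient, the weakest of the classical ones, and we determine, for each pair $(p,q)$, exactly which mixing rates are sufficient. For example, let $p/q$ be bounded. Then the condition is $\sum\alpha(\tau)/\tau<\infty$ for asymptotic unbiasedness and $\sum\alpha(\tau)(\log\tau)/\tau<\infty$ for $L^2$-consistency.

The difficulty is that an observation falls into a nearest neighbor ball with probability of order $1/n$, while $\alpha(n)$ may be as large as a negative power of $\log n$. The mixing inequality is useless for such rare events taken one at a time. We therefore regard the whole region visited by a block of observations as one vector in a Hilbert space. The covariance inequality of Dehling and Philipp \cite{DP}, which follows from Grothendieck's inequality, then bounds the overlap of the regions visited by two blocks. Summing these bounds over dyadic block lengths shows that the sample has few clusters (inequality \eqref{overlap}) and leaves few holes (Lemma~\ref{holes}).

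Several other ingredients are borrowed. The scheme of a limit law combined with uniform integrability is that of \cite{BD}. Doubling of blocks with small gaps is the device used for variances under $\rho$-mixing by Ibragimov \cite{Ib}. The passage from absence of clusters to a Poisson limit follows Leadbetter \cite{Le}, and laws of large numbers are derived from local Poisson limits in \cite{PY}. Our counterexample is a variant of a Markov chain used by Doukhan, Massart and Rio \cite{DMR}.

Other aspects of the problem have been studied under stronger assumptions. For independent data and smooth densities, rates of convergence and efficiency are treated in \cite{ZL} and \cite{BS}. The closest work on dependent data known to us is that of Young and Dunson \cite{YD}. They bound the bias of the entropy estimate for smooth densities under a $\psi$-type mixing condition with a polynomial rate. Nearest neighbor radii under dependent sampling are studied in \cite{GHL}.

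Section 2 states the results. Theorems \ref{th1} and \ref{th2} are proved in Sections 3 and 4, and the auxiliary statements in the Appendix.

\section{Main results}

We write $B(x,\rho)$ for a closed ball, $v_d:=\mu(B(0,1))$, $\log^+z:=\max\{\log z,0\}$ and $\log^-z:=\log^+(1/z)$. For $\sigma$-algebras $\mathcal A$ and $\mathcal B$ put
$$
\alpha(\mathcal A,\mathcal B):=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\p(A\cap B)-\p(A)\p(B)|.
$$
The strong mixing coefficients of $\mathbf X$ are $\alpha_X(\tau):=\alpha(\sigma(X_t,t\le0),\sigma(X_t,t\ge\tau))$, $\tau\in\mathbb N$, and $\alpha_Y$ is defined likewise. For $r\ge1$, call a nonnegative sequence $a(\tau)$ \emph{$r$-summable} if
$$
\sum_{\tau\ge2}\frac{(\log\tau)^{r-1}}{\tau}\,a(\tau)<\infty .
$$
Thus $(\log\tau)^{-a}$ is $r$-summable exactly when $a>r$. Introduce
$$
\Lambda(t):=\sup\{\PP(A):\ \QQ(A)\le t\},\qquad t\ge0,
$$
the power of the best test of $\QQ$ against $\PP$ at level $t$. Since the measures have no atoms, $\Lambda$ is concave by Lyapunov's convexity theorem. It is also nondecreasing and subadditive, and $\Lambda(t)\ge\min\{t,1\}$.

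We use three conditions. They concern the marginal laws, the near-ties in the first sample, and the mixing rates.

\vskip0.2cm\noindent
$(A;r)$ The variables $\log(1+\|X\|)$, $\log(1+\|Y\|)$, $\log^+p(X)$ and $\log^-q(X)$ belong to $L^r$.

\vskip0.2cm\noindent
$(B;r)$ The family $\{(\log^-\Delta_n)^r\}_{n\ge1}$ is uniformly integrable, where
$$\Delta_n:=n\min_{1\le j\le n}\|X_0-X_{-j}\|^d.$$

\noindent
$(C;r)$ The sequence $\alpha_X(\tau)$ is $1$-summable, and $\Lambda(\alpha_Y(\tau))$ is $r$-summable.

\begin{thm}\label{th1}
Let $r\ge1$ and let $(A;r)$, $(B;r)$ and $(C;r)$ hold. Then $D(\PP\|\QQ)<\infty$ and, for all $k,l\in\mathbb N$,
\begin{equation}\label{main}
\lim_{n,m\to\infty}\e\big|\widehat D_{n,m}(k,l)-D(\PP\|\QQ)\big|^r=0 .
\end{equation}
In particular, the conditions with $r=1$ give asymptotic unbiasedness, and those with $r=2$ give $L^2$-consistency.
\end{thm}

\begin{rem}\label{remB}
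{\normalfont Condition $(B;1)$ cannot be relaxed. If $(A;1)$ and $(C;1)$ hold and $k=1$, it is necessary for asymptotic unbiasedness; see the Appendix. The next lemma gives simple ways to check $(B;r)$.}
\end{rem}

\begin{lem}\label{lemB}
Each of the following assumptions implies $(B;r)$.

\noindent $1)$ For some $C$ and all $j\ge1$, $\rho>0$, one has $\p(\|X_0-X_j\|\le\rho)\le C\rho^d$.

\noindent $2)$ Given $(X_t)_{t<0}$, the vector $X_0$ has a conditional density $f$, and $\log^+f(X_0)\in L^r$.

\noindent $3)$ The sequence $\alpha_X$ is $(r+1)$-summable, $\log^+p(X)\in L^r$ and, for some $C,\varepsilon>0$,
\begin{equation}\label{pair}
\p(\|X_0-X_j\|\le\rho)\le C\rho^{\varepsilon},\qquad j\ge1,\ \rho>0 .
\end{equation}
\end{lem}

\begin{cor}\label{cor1}
Under $(A;r)$, relation \eqref{main} holds if both sequences are i.i.d. It also holds if \eqref{pair} is satisfied and $\alpha_X(\tau)+\alpha_Y(\tau)=O(\tau^{-a})$ for some $a>0$.
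\end{cor}

\begin{rem}
{\normalfont The first assertion contains Theorems 1 and 2 of \cite{BD}. In the notation of that paper, $K_{p,q}(r,N)<\infty$ gives $\log^+\|X-Y\|\in L^r$, and Fubini's theorem yields the first two requirements of $(A;r)$. Finiteness of $Q_{p,p}$ and $T_{p,q}$ gives $\e\, p(X)^\varepsilon+\e\, q(X)^{-\varepsilon}<\infty$ for some $\varepsilon>0$, which yields the other two. The inclusion is strict: the density $p(x)=q(x)=cx^{-1}|\log x|^{-4}$ on $(0,1/2)$ satisfies $(A;2)$, but $\e\, p(X)^\varepsilon=\infty$ for all $\varepsilon>0$.}
\end{rem}

Our second theorem shows that the series in $(C;r)$ is the right one for every pair of densities. By a \emph{rate} we mean a nonincreasing sequence $b(\tau)\to0$ with $1/\tau\le b(\tau)\le1$. The lower bound loses nothing, since under $(A;r)$ the sequence $\Lambda(1/\tau)$ is always $r$-summable; see \eqref{Lpoly}.

\begin{thm}\label{th2}
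Let $r\ge1$, let $p,q$ satisfy $(A;r)$, and let $b$ be a rate such that $\Lambda(b(\tau))$ is not $r$-summable. Then there are integers $m_s\to\infty$ and a stationary reversible Markov chain $\mathbf Y$ with the following properties. The chain has marginal density $q$, has a transition density, and satisfies $\alpha_Y=O(b)$. For every $\mathbf X$ with marginal density $p$, all $k,l\in\mathbb N$ and each $n>k$,
$$
\e|\widehat D_{n,m_s}(k,l)|^r\to\infty,\qquad s\to\infty .
$$
If $r=1$, then moreover $\inf_{n>k}\e\widehat D_{n,m_s}(k,l)\to\infty$.
\end{thm}

Combining the two theorems gives a criterion.

\begin{cor}\label{cor2}
Let $p,q$ satisfy $(A;r)$ and let $b$ be a rate. Relation \eqref{main} holds for all $\mathbf X,\mathbf Y$ with these marginal densities that satisfy $(B;r)$ and $\alpha_X+\alpha_Y=O(b)$ if and only if
$$
\sum_{\tau\ge2}\frac{(\log\tau)^{r-1}}{\tau}\,\Lambda(b(\tau))<\infty .
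$$
For $r=1$ the same series decides asymptotic unbiasedness. If $p\le Cq$ for some $C$, then $\Lambda(b(\tau))$ can be replaced by $b(\tau)$.
\end{cor}

\begin{cor}\label{cor3}
Let $\PP$ and $\QQ$ be Gaussian with nondegenerate covariance matrices $\Sigma_X$ and $\Sigma_Y$. Let $\lambda_*$ be the maximum of $1$ and the eigenvalues of $\Sigma_Y^{-1}\Sigma_X$. For $b(\tau)\asymp(\log\tau)^{-a}$, the equivalent statements of Corollary~\ref{cor2} are true if $a>r\lambda_*$ and false if $a<r\lambda_*$.
\end{cor}

\begin{rem}
{\normalfont The optimality concerns the rate of $\mathbf Y$, or a common bound on both rates. We do not claim that $1$-summability of $\alpha_X$ is separately optimal. For $r>1$ the necessity uses the fact that $n$ and $m$ grow independently in \eqref{main}, as they do in \cite{BD}.}
\end{rem}

Finally, consider the entropy $H(X):=-\e\log p(X)$ and its estimate
$$
\widehat H_n(k):=\frac1n\sum_{i=1}^n\log\big((n-1)v_dR^d_{n,k}(i)\big)-\psi(k).
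$$

\begin{cor}\label{cor4}
Let $\log(1+\|X\|)$ and $\log^+p(X)$ belong to $L^r$, let $(B;r)$ hold, and let $\alpha_X$ be $1$-summable. Then $\widehat H_n(k)\to H(X)$ in $L^r$ for every $k\in\mathbb N$.
\end{cor}

This is Statement 2 of the next section, whose proof does not involve $\mathbf Y$.

\section{Proof of Theorem \ref{th1}}

We need three auxiliary facts. The first is the inequality of Dehling and Philipp \cite{DP}, and the other two are elementary.

\begin{lem}\label{cov}
Let $\xi,\eta$ be random elements of a separable real Hilbert space, measurable with respect to $\mathcal A$ and $\mathcal B$ respectively, with $\|\xi\|^2\le a$ and $\|\eta\|^2\le a$. Then
$$|\e\langle\xi,\eta\rangle-\langle\e\xi,\e\eta\rangle|\le10\,a\,\alpha(\mathcal A,\mathcal B).$$
\end{lem}

\begin{lem}\label{miss}
Let the events $E_1,\dots,E_K$ have the same probability $\pi>0$, and let $\alpha(\sigma(E_1,\dots,E_{i-1}),\sigma(E_i))\le\alpha$ for $2\le i\le K$. Then the probability that none of them occurs is at most $(K^{-1}+\alpha)/\pi$.
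\end{lem}

\begin{lem}\label{tail}
Let $a>0$ and let $Z$, $Z_i$ be nonnegative random variables. Then $\log^+Z\in L^r$ if and only if $\p(Z>\tau^a)$ is $r$-summable. If $\sup_i\p(Z_i>\tau^a)$ is $r$-summable, then the family $\{(\log^+Z_i)^r\}$ is uniformly integrable.
\end{lem}

Observe that
$$
\p(p(X)<\tau^{-d-1})\le\p(\|X\|>\tau)+\frac{v_d}\tau,\qquad
\p(q(X)>\tau^2)\le\p(p(X)>\tau)+\frac1\tau .
$$
By $(A;r)$ and Lemma \ref{tail}, both $\log p(X)$ and $\log q(X)$ lie in $L^r$. Hence $\PP\ll\QQ$ and $D(\PP\|\QQ)<\infty$. Furthermore, for $a>0$,
\begin{equation}\label{Lpoly}
\Lambda(\tau^{-a})\le\tau^{-a/2}+\p\big(p(X)/q(X)>\tau^{a/2}\big),
\end{equation}
and the right-hand side is $r$-summable. Since $\alpha_Y\le\Lambda(\alpha_Y)$, the sequence $\alpha_Y$ is $r$-summable and therefore $1$-summable.

Set $\phi_m(i):=mv_dV^d_{m,l}(i)$ and $\zeta_n(i):=nv_dR^d_{n,k}(i)$, so that
\begin{equation}\label{split}
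\widehat D_{n,m}(k,l)=\psi(k)-\psi(l)+\log\frac n{n-1}+\frac1n\sum_{i=1}^n\big(\log\phi_m(i)-\log\zeta_n(i)\big).
\end{equation}
Let $\gamma_j$ be a Gamma variable with shape $j$ and scale $1$, independent of $X$. Put $\phi:=\gamma_l/q(X)$ and $\zeta:=\gamma_k/p(X)$. Because $\e\log\gamma_j=\psi(j)$, the theorem follows from two statements.

\vskip0.1cm
{\it Statement 1.} $n^{-1}\sum_{i\le n}\log\phi_m(i)\to\e\log\phi$ in $L^r$ as $n,m\to\infty$.

{\it Statement 2.} $n^{-1}\sum_{i\le n}\log\zeta_n(i)\to\e\log\zeta$ in $L^r$ as $n\to\infty$.
\vskip0.1cm

Steps 1--3 identify the limits of the empirical laws of $\phi_m(i)$ and $\zeta_n(i)$. Steps 4 and 5 establish uniform integrability, and Step 6 concludes. Steps 1 and 2 use only stationarity, the marginal density, the absence of ties and $1$-summability. They are written for $\mathbf X$ and apply equally to $\mathbf Y$.

\vskip0.2cm
{\it Step 1.} We bound the overlap of small balls centered at the observations. For $\rho>0$ put $w:=v_d\rho^d$, $U_0:=\varnothing$, $U_N:=\bigcup_{t=1}^NB(X_t,\rho)$ and
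\begin{equation}\label{kappa}
\kappa(N,\rho):=1-\frac{\e\mu(U_N)}{Nw}=\frac1{Nw}\sum_{t=1}^N\e\mu\big(B(X_t,\rho)\cap U_{t-1}\big).
\end{equation}
By stationarity the summands are nondecreasing in $t$, so $\kappa$ is nondecreasing in $N$. Let $e_j:=2^{-j/2}+5\alpha_X(\lceil2^{j/2}\rceil)$. As $\alpha_X$ is monotone and $1$-summable, $\sum_je_j<\infty$. We claim that, for all $N,J\in\mathbb N$ and $M>0$,
\begin{equation}\label{overlap}
\kappa(N,\rho)\le\sum_{1\le j<2^J}\p(\|X_0-X_j\|\le2\rho)+2\p(p(X)>M)+\sum_{j\ge J}e_j+2NwM .
\end{equation}
By \eqref{kappa}, the first sum alone bounds $\kappa(2^J,\rho)$. We may thus assume $N>2^J$.

Let $p_\rho(x):=\PP(B(x,\rho))/w$ and $G:=\{p_\rho\le2M\}$. The function $p_\rho$ is a probability density, and $\p(x\in U_L)\le Lwp_\rho(x)$ for every $L$. By Jensen's inequality,
$$
\int_{G^c}p_\rho\le2\int(p_\rho-M)^+\le2\int(p-M)^+\le2\p(p(X)>M).
$$
Hence the numbers $u_j:=\e\mu(U_{2^j}\cap G)/(2^jw)$ satisfy
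\begin{equation}\label{sandwich}
\kappa(2^j,\rho)\le1-u_j\le\kappa(2^j,\rho)+2\p(p(X)>M).
\end{equation}

Take $L=2^j$ and $g=\lceil\sqrt L\rceil$. Let $U'$, $U''$ and $U'''$ be the parts of $G$ covered by the balls $B(X_t,\rho)$ with $1\le t\le L$, with $L<t\le2L$, and with $L+g\le t\le2L$, respectively. The indicators of $U'$ and $U'''$ are random elements of $L^2(\R^d)$ with squared norms at most $Lw$. Also $\mu(U''\setminus U''')\le(g-1)w$. Lemma~\ref{cov} gives
$$
\e\mu(U'\cap U'')\le(g-1)w+10Lw\,\alpha_X(g)+\int_G(Lwp_\rho)^2 ,
$$
and the integral is at most $2M(Lw)^2$. Therefore
$$
u_j-u_{j+1}=\frac{\e\mu(U'\cap U'')}{2Lw}\le e_j+2^jwM .
$$
Sum this over $J\le j<j^*$, where $N\le2^{j^*}<2N$. Together with \eqref{sandwich} and the monotonicity of $\kappa$, this proves \eqref{overlap}.

Now fix $a>0$ and put $\rho_n:=an^{-1/d}$. In \eqref{overlap} take $N=\lfloor n/K\rfloor$ and $\rho=\rho_n$. The first sum vanishes as $n\to\infty$, because there are no ties. Letting next $K\to\infty$, and then $J,M\to\infty$, we get
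\begin{equation}\label{nocluster}
\lim_{K\to\infty}\limsup_{n\to\infty}\kappa(\lfloor n/K\rfloor,\rho_n)=0 .
\end{equation}

{\it Step 2.} We show that the sample is locally Poisson. Let
$$\eta_{n,x}:=\sum_{t=1}^n\delta_{n^{1/d}(X_t-x)},$$
and let $\Pi_\lambda$ denote a homogeneous Poisson process in $\R^d$ of intensity $\lambda\ge0$.

Take Borel functions $f_1,f_2:\R^d\to[0,1]$ vanishing outside $B(0,a)$, and a compact set $C\subset\{(x,y):x\ne y\}$. For $(x,y)\in C$ define
$$
\theta_t:=f_1(n^{1/d}(X_t-x))+f_2(n^{1/d}(X_t-y)).
$$
For large $n$ the balls $B(x,\rho_n)$ and $B(y,\rho_n)$ are disjoint for all $(x,y)\in C$, so $\theta_t\in[0,1]$. By the Lebesgue differentiation theorem,
$$
\lambda_n:=n\e\theta_1\to\lambda:=p(x)\int f_1+p(y)\int f_2
$$
for almost all $(x,y)$. We prove that
\begin{equation}\label{laplace}
\int_C\Big|\e\prod_{t=1}^n(1-\theta_t)-e^{-\lambda}\Big|\,dx\,dy\to0 .
\end{equation}

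Fix $K$, and put $g:=\lceil\sqrt n\rceil$, $N:=\lfloor n/K\rfloor-g$ and $z:=\e\prod_{t=1}^N(1-\theta_t)$. In $\{1,\dots,n\}$ choose $K$ blocks of length $N$ separated by gaps of length $g$. At most $K(g+1)$ indices are left out. The scalar case of Lemma \ref{cov} yields
$$
\Big|\e\prod_{t=1}^n(1-\theta_t)-z^K\Big|\le\frac{K(g+1)\lambda_n}n+10K\alpha_X(g),
$$
which tends to $0$ almost everywhere.

Let $\nu_x$ be the number of $t\in\{1,\dots,N\}$ with $X_t\in B(x,\rho_n)$. Then
\begin{align*}
0\le\prod_{t=1}^N(1-\theta_t)-1+\sum_{t=1}^N\theta_t
&=\sum_{t=1}^N\theta_t\Big(1-\prod_{s=1}^{t-1}(1-\theta_s)\Big)\le(\nu_x+\nu_y-1)^+\\
&\le(\nu_x-1)^++(\nu_y-1)^++\nu_x\nu_y .
\end{align*}
With $w=v_d\rho_n^d$ we have $\int\nu_x\,dx=Nw\le v_da^d/K$ and $\e\int(\nu_x-1)^+dx=Nw\,\kappa(N,\rho_n)$. The map $z\mapsto z^K$ is $K$-Lipschitz on $[0,1]$, so
$$
\int_C\big|z^K-\big((1-N\lambda_n/n)^+\big)^K\big|\,dx\,dy\le c\,\big(\kappa(\lfloor n/K\rfloor,\rho_n)+K^{-1}\big),
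$$
where $c$ depends only on $C$, $a$ and $d$. Let $n\to\infty$ and then $K\to\infty$. Bounded convergence and \eqref{nocluster} give \eqref{laplace}.

Apply \eqref{laplace} to $f_i=1-e^{-h_i}$, where $h_1,h_2$ run through the nonnegative rational combinations of indicators of bounded rational boxes. The product in \eqref{laplace} then equals $\exp(-\int h_1d\eta_{n,x}-\int h_2d\eta_{n,y})$. By a diagonal argument, every subsequence of $n$ has a further subsequence along which all these Laplace transforms converge for almost all $(x,y)$. Monotonicity extends the convergence to real nonnegative coefficients. Convergence of Laplace functionals on such step functions implies convergence in law of the point processes in the vague topology \cite[Theorem 4.11]{Ka}. So, along this subsequence and for almost all $(x,y)$, the pair $(\eta_{n,x},\eta_{n,y})$ converges in law to a pair of independent processes $\Pi_{p(x)}$, $\Pi_{p(y)}$.

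Let $\Phi$ be a bounded measurable functional that is almost surely continuous at $\Pi_\lambda$ for each $\lambda\ge0$, and let $h\in L^1(\R^d)$. Then
\begin{equation}\label{lln}
\int\Phi(\eta_{n,x})h(x)\,dx\to\int\e\Phi(\Pi_{p(x)})h(x)\,dx\quad\text{in }L^2 .
\end{equation}
Indeed, the second moment of the difference is an integral over $(x,y)$, and it tends to $0$ along the above subsequences by dominated convergence.

\vskip0.2cm
{\it Step 3.} We prove that, for each $u>0$, as $n,m\to\infty$,
\begin{equation}\label{emp}
\frac1n\sum_{i=1}^n\ind\{\phi_m(i)>u\}\stackrel{\p}\to\p(\phi>u),\qquad
\frac1n\sum_{i=1}^n\ind\{\zeta_n(i)>u\}\stackrel{\p}\to\p(\zeta>u).
\end{equation}
Define $a$ by $v_da^d=u$. Let $\chi_m(x)$ be the indicator that $B(x,am^{-1/d})$ contains fewer than $l$ of $Y_1,\dots,Y_m$. The first average in \eqref{emp} is $n^{-1}\sum_i\chi_m(X_i)$. Given $\mathbf Y$, it has mean $\int\chi_mp$ and variance at most $n^{-1}(1+2\sum_{j=1}^{n}\alpha_X(j))\to0$. Relation \eqref{lln} for $\mathbf Y$, with $\Phi(\eta)=\ind\{\eta(B(0,a))<l\}$ and $h=p$, shows that
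$$
\int\chi_m(x)p(x)\,dx\to\int\p(\gamma_l>uq(x))\,p(x)\,dx=\p(\phi>u).
$$

For the second average put
$$
\Phi_1(\eta):=\int_{[0,1]^d}\ind\{\eta(B(z,a))\le k\}\,\eta(dz),\qquad\Phi_2(\eta):=\eta([0,1]^d)-\Phi_1(\eta).
$$
Let $S_{n,j}:=\int\Phi_j(\eta_{n,x})\,dx$ and $s_j:=\int\e\Phi_j(\Pi_{p(x)})\,dx$. By Fubini's theorem, $S_{n,1}$ is the average in question, and $S_{n,1}+S_{n,2}=1=s_1+s_2$. The Mecke formula gives $\e\Phi_1(\Pi_\lambda)=\lambda\p(\gamma_k>u\lambda)$, so $s_1=\p(\zeta>u)$.

Almost surely $\Pi_\lambda$ has no point on the boundary of the cube and no two points at distance $a$. Both functionals are continuous at such configurations. Apply \eqref{lln} to $\min\{\Phi_j,M\}$ and $h=\ind_{B(0,M)}$, and let $M\to\infty$. We obtain $(s_j-S_{n,j})^+\to0$ in probability for $j=1,2$. Since both pairs add up to $1$, it follows that $S_{n,1}\to s_1$ in probability.

\vskip0.2cm
{\it Step 4.} We bound the holes in the second sample. Put $\varepsilon_\tau:=\alpha_Y(\tau)+1/\tau$. The point of the next lemma is that its bound does not depend on the number of sets.

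\begin{lem}\label{holes}
Let $\alpha_Y$ be $1$-summable. There is $\tau_0$ such that the following holds for every integer $\tau\ge\tau_0$ and every power of two $N$. Let $\mathcal C$ be a family of fewer than $N/128$ disjoint Borel sets, each of which is visited by $Y_1,\dots,Y_{N\tau^2}$ with probability at most $1/2$. Then their union $A$ satisfies $\QQ(A)\le2\varepsilon_\tau$.
\end{lem}

{\it Proof.} Put $g_j:=\lceil2^{j/2}/32\rceil$. Since $\sum_j\alpha_Y(g_j)<\infty$, dominated convergence provides $\tau_0$ such that $6\sum_{j\ge0}\alpha_Y(g_j\tau)\le1/8$ for $\tau\ge\tau_0$.

Suppose that $\QQ(A)>2\varepsilon_\tau$. Then $\mathcal C$ is not empty, so $N>128$. For $i\in\mathbb Z$ inspect the points $Y_{(i-1)\tau^2+s\tau}$, $s=1,\dots,\tau$. Let $Z_i$ be the member of $\mathcal C$ containing the first of them that falls in $A$, and put $Z_i:=*$ if none does. The sequence $(Z_i)$ is stationary, and its mixing coefficient at lag $g$ is at most $\alpha_Y(g\tau)$. By Lemma \ref{miss},
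$$\p(Z_i=*)\le\varepsilon_\tau/\QQ(A)<1/2.$$

Let $S_L$ be the set of members of $\mathcal C$ that occur among $Z_1,\dots,Z_L$, and put $\pi_L(c):=\p(c\in S_L)$. Clearly $\sum_c\pi_L(c)\le L$. Let $L=2^j\le N/2$. Cut $Z_1,\dots,Z_N$ into blocks of length $L$ and keep every other block. A given $c\in\mathcal C$ is absent from all these $N/(2L)$ blocks with probability at least $1/2$. Lemma \ref{miss} therefore yields
$$
\pi_L(c)\le4L/N+2\alpha_Y(L\tau).
$$

Put $u_j:=2^{-j}\e|S_{2^j}|$, so that $u_0\ge1/2$. Let $S'$ be the set of members of $\mathcal C$ that occur among $Z_{L+1},\dots,Z_{2L}$. As in Step 1, discard the first $g_j-1$ of these terms and apply Lemma \ref{cov} to the indicator vectors in $\R^{\mathcal C}$, whose squared norms are at most $L$. Since $g_j\le L$, we get
\begin{align*}
u_j-u_{j+1}=\frac{\e|S_L\cap S'|}{2L}
&\le\frac{g_j-1+10L\alpha_Y(g_j\tau)+\sum_c\pi_L(c)^2}{2L}\\
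&\le\frac{2^{-j/2}}{64}+6\alpha_Y(g_j\tau)+\frac{2^{j+1}}N .
\end{align*}
Sum over all $j\ge0$ with $2^j<N/32$. The three terms contribute at most $1/16$, $1/8$ and $1/16$. Hence $|\mathcal C|\ge\e|S_{N/32}|\ge\frac14\cdot\frac N{32}$, a contradiction. $\square$

\vskip0.2cm
Write $V:=V_{m,l}(1)$. We deduce that, for all sufficiently large $\tau$,
\begin{equation}\label{upper}
\sup_{m\ge l}\p\big(m\min\{V,1\}^d>\tau^{d+4}\big)\le\p(\|X\|>\tau)+\Lambda(2\varepsilon_\tau)+2l\varepsilon_\tau .
\end{equation}
The event is empty unless $\rho:=(\tau^{d+4}/m)^{1/d}<1$, and then it is $\{V>\rho\}$. Partition $\R^d$ into congruent cubes of diameter $\rho$. At most $c_d(\tau/\rho)^d=c_dm\tau^{-4}$ of them meet $B(0,\tau)$, where $c_d$ depends only on $d$. Let $N$ be the largest power of two with $2lN\tau^3\le m$. For $\tau>\max\{\tau_0,2l,512lc_d\}$ such an $N$ exists, and the number of these cubes is less than $N/128$.

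Call one of these cubes bad if $Y_1,\dots,Y_{N\tau^2}$ visit it with probability at most $1/2$, and good otherwise. By Lemma \ref{holes}, $X_1$ lies in a bad cube with probability at most $\Lambda(2\varepsilon_\tau)$.

Now fix a good cube. Cut the first $2lN\tau^3$ observations into blocks of length $N\tau^2$, keep every other block, and arrange the kept blocks into $l$ groups of $\tau$. By Lemma \ref{miss}, a given group misses the cube with probability at most $2\varepsilon_\tau$. So the cube holds fewer than $l$ observations with probability at most $2l\varepsilon_\tau$. If the cube of $X_1$ holds at least $l$ observations, then $V\le\rho$. As $X_1$ is independent of $\mathbf Y$, inequality \eqref{upper} follows.

\vskip0.2cm
{\it Step 5.} Put $\phi_m:=\phi_m(1)$ and $\zeta_n:=\zeta_n(I_n)$, where $I_n$ is uniform on $\{1,\dots,n\}$ and independent of the data. We show that $\{|\log\phi_m|^r\}_{m\ge l}$ and $\{|\log\zeta_n|^r\}_{n>k}$ are uniformly integrable.

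{\it Part (5a): $\log^+\phi_m$.} We have $\Lambda(2\varepsilon_\tau)\le2\Lambda(\alpha_Y(\tau))+2\Lambda(1/\tau)$. By $(A;r)$, $(C;r)$ and \eqref{Lpoly}, the right-hand side of \eqref{upper} is $r$-summable. It remains to use Lemma \ref{tail} and the bound
$$
\log^+\phi_m\le\log^+v_d+\log^+\big(m\min\{V,1\}^d\big)+d\log^+\Big(\|X_1\|+\max_{1\le t\le l}\|Y_t\|\Big).
$$

{\it Part (5b): $\log^-\phi_m$.} If $\phi_m<\tau^{-2}$, then $X_1$ lies in a union of $m$ balls that are determined by $\mathbf Y$ and have total volume $\tau^{-2}$. Thus
$$\p(\phi_m<\tau^{-2})\le\p(p(X)>\tau)+1/\tau,$$
and Lemma \ref{tail} applies.

{\it Part (5c): $\log^+\zeta_n$.} Use the cubes of Step 4 with $n$ in place of $m$. A cube of diameter $\rho$ contains at most $k$ points $X_i$ with $R_{n,k}(i)>\rho$. Hence
$$
\p\big(n\min\{R_{n,k}(I_n),1\}^d>\tau^{d+4}\big)\le\p(\|X\|>\tau)+kc_d\tau^{-4}.
$$
Also $R_{n,k}(I_n)\le\|X_{I_n}\|+\max_{1\le t\le k+1}\|X_t\|$, and $X_{I_n}$ has law $\PP$. We conclude as in Part (5a).

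{\it Part (5d): $\log^-\zeta_n$.} Fix $\rho>0$. Let $S$ be the set of $i\le n$ with $R_{n,1}(i)\le\rho$. Let $T$ be the set of $i\le n$ such that $\|X_i-X_j\|\le2\rho$ for some $1\le j<i$. For $i\in S\setminus T$, a nearest neighbor of $X_i$ has an index larger than $i$, and this index belongs to $T$. Points with indices outside $T$ are more than $2\rho$ apart, so different $i\in S\setminus T$ have different nearest neighbors. Thus $|S|\le2|T|$. Taking expectations with $nv_d\rho^d=u$ gives
$$
\p(\zeta_n\le u)\le2\,\p(\Delta_n\le2^du/v_d),\qquad u>0 .
$$
The required uniform integrability now follows from $(B;r)$.

\vskip0.2cm
{\it Step 6.} The logarithm truncated at the levels $\pm M$ is
$$\ell_M(z):=-M+\int_{-M}^M\ind\{z>e^s\}\,ds.$$
By \eqref{emp} and bounded convergence, $n^{-1}\sum_i\ell_M(\phi_m(i))\to\e\,\ell_M(\phi)$ in $L^r$. All $\phi_m(i)$ have the same law, so by convexity
$$
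\e\Big|\frac1n\sum_{i=1}^n\big(\log\phi_m(i)-\ell_M(\phi_m(i))\big)\Big|^r\le\e\big((|\log\phi_m|-M)^+\big)^r .
$$
By Step 5 this tends to $0$ as $M\to\infty$, uniformly in $m$. Since $\e\,\ell_M(\phi)\to\e\log\phi$, Statement 1 follows. The same argument with $\zeta_n(i)$ and $\zeta_n$ proves Statement 2. $\square$

\section{Proof of Theorem \ref{th2}}

We construct a chain that stays for a long time in tiny cells, and does so where $p/q$ is largest.

\vskip0.2cm
{\it Step 1.} We define the chain. By the Neyman--Pearson lemma there is an increasing family of Borel sets $E_t$, $0<t\le1$, with $\QQ(E_t)=t$ and $\PP(E_t)=\Lambda(t)$. One takes the upper level sets of $p/q$ and breaks ties by the first coordinate. For $j\ge1$ put $t_j:=b(\lceil e^{3j}\rceil)$, and let $J(x)$ be the number of $j\ge1$ with $x\in E_{t_j}$. This number is finite outside a $\QQ$-null set, on which we reset it to $0$. Then
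$$\QQ(J\ge j)=t_j,\qquad\PP(J\ge j)=\Lambda(t_j).$$
The terms of the divergent series $\sum\tau^{-1}(\log\tau)^{r-1}\Lambda(b(\tau))$ with $e^{3j}\le\tau<e^{3j+3}$ add up to $O(j^{r-1}\Lambda(t_j))$. Consequently
\begin{equation}\label{Jinf}
\e J(X)^r=\infty .
\end{equation}

Put $A_j:=\{J=j\}$, $\delta(x):=e^{-J(x)}$, $\bar\delta:=\int\delta\,d\QQ$ and $\nu(dx):=\delta(x)\QQ(dx)/\bar\delta$. Split each $A_j$ into countably many Borel cells of diameter at most $w_j$; the numbers $w_j>0$ are chosen in Step 3. The state space is the union of the cells of positive $\QQ$-measure.

From a state $y$ in the cell $c(y)$ the chain moves as follows. With probability $1-\delta(y)$ the next state is drawn from $\QQ(\,\cdot\,|\,c(y))$. With probability $\delta(y)$ the chain \emph{regenerates}, and the next state is drawn from $\nu$. The transition kernel $\mathcal K$ has density
$$
(1-\delta(y))\frac{\ind\{c(y)=c(z)\}}{\QQ(c(y))}+\frac{\delta(y)\delta(z)}{\bar\delta}
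$$
with respect to $\QQ(dz)$, which is symmetric in $y$ and $z$. So the chain is reversible with stationary law $\QQ$. Let $\mathbf Y$ be its stationary version. It has no ties, because it has a transition density.

\vskip0.2cm
{\it Step 2.} We check that $\alpha_Y=O(b)$ for any choice of the $w_j$. Put $\omega(s):=\int(1-\delta)^sd\QQ$. The operator $\mathcal K$ on $L^2(\QQ)$ is self-adjoint and fixes the constants. It is nonnegative definite, since both terms of its density are nonnegative definite kernels. Writing $\delta=\bar\delta+(\delta-\bar\delta)$, we get $\langle\delta,\mathcal K^s\delta\rangle\ge\bar\delta^2$ for $s\ge0$.

The law $\nu\mathcal K^s$ has $\QQ$-density $h_s=\mathcal K^s\delta/\bar\delta$, which is constant on cells. Hence
$$
h_{s+1}=(1-\delta)h_s+\delta\,\langle\delta,h_s\rangle/\bar\delta\ge(1-\delta)h_s+\delta .
$$
By induction $1-h_s\le(1-\delta)^s$, so $d_{TV}(\nu\mathcal K^s,\QQ)=\int(1-h_s)^+d\QQ\le\omega(s)$.

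Let $\tau\ge2$ and $s=\lfloor\tau/2\rfloor$. Started at $y$, the chain fails to regenerate in the first $s$ steps with probability $(1-\delta(y))^s$. If it first regenerates at a step $i\le s$, its law at time $\tau$ is $\nu\mathcal K^{\tau-i}$. The Markov property now gives
$$
\alpha_Y(\tau)\le\int d_{TV}(\mathcal K^\tau(y,\cdot),\QQ)\,\QQ(dy)\le2\omega(s).
$$
Take $j=\lceil\frac13\log\tau\rceil$. Then $t_j\le b(\tau)$, and $\delta\ge\tau^{-1/3}$ on $\{J<j\}$. Since $b(\tau)\ge1/\tau$, we obtain
$$\omega(s)\le b(\tau)+\exp(-s\tau^{-1/3})=O(b(\tau)).$$

{\it Step 3.} We choose the cells. For $x$ with $q(x)>0$ define
$$
u(x):=\frac{e^{J(x)}}{2^{d+2}q(x)},\qquad\rho_m(x):=\Big(\frac{u(x)}{mv_d}\Big)^{1/d},
$$
$$
F_m(x):=m\,\QQ\big(B(x,\rho_m(x))\setminus A_{J(x)}\big)+(1+m\delta(x))\,\QQ\big(B(x,2\rho_m(x))\big).
$$
These functions do not depend on the $w_j$. The Lebesgue differentiation theorem, applied to $q$ and to each $q\ind_{A_j^c}$, shows that $F_m(x)\to2^d\delta(x)u(x)q(x)=1/4$ for $\PP$-almost all $x$.

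Suppose that $x\in A_j$ and $w_j\le\rho_m(x)$. We claim that
\begin{equation}\label{hit}
\p\big(Y_t\in B(x,\rho_m(x))\text{ for some }1\le t\le m\big)\le F_m(x).
\end{equation}
The first term of $F_m$ accounts for visits outside $A_j$. Let $W$ be the union of the cells of $A_j$ that meet the ball, so that $W\subset B(x,2\rho_m(x))$. To visit $W$, the chain must be there at time $1$ or regenerate into it later. A regeneration into $W$ at a given step has probability $\bar\delta\nu(W)=\delta(x)\QQ(W)$. This proves \eqref{hit}.

Recall that $\log q(X)\in L^r$. So the $\PP$-integral of $(\log^+u)^r$ is finite over each $A_j$, while by \eqref{Jinf} it is infinite over $\R^d$. Choose integers $0=j_0<j_1<\dots$ such that its integral over $\{j_{s-1}\le J<j_s\}$ exceeds $s$. By dominated convergence, we can then choose $m_1<m_2<\dots$ such that its integral over
$$
G_s:=\{j_{s-1}\le J<j_s,\ u\ge1,\ F_{m_s}\le1/2\}
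$$
still exceeds $s$. Set $w_j:=(m_sv_d)^{-1/d}$ for $j_{s-1}\le j<j_s$.

For $x\in G_s$ and $m_s\ge l$, inequality \eqref{hit} applies and gives
$$\p(\phi_{m_s}(1)>u(x)\,|\,X_1=x)\ge1/2.$$
Hence $\e(\log^+\phi_{m_s}(1))^r\ge s/2$. By \eqref{split},
$$
\widehat D_{n,m}(k,l)\ge\frac1n\sum_{i=1}^n\log^+\phi_m(i)-\frac1n\sum_{i=1}^n\big(\log^-\phi_m(i)+\log^+\zeta_n(i)\big)+\psi(k)-\psi(l).
$$
Parts (5b) and (5c) of Section 3 use neither $(B;r)$ nor $(C;r)$. They show that the second average is bounded in $L^r$, uniformly in $n$ and $m$. Therefore
$$\|\widehat D_{n,m_s}(k,l)\|_{L^r}\ge n^{-1}(s/2)^{1/r}-C$$
with $C$ independent of $n$ and $s$. For $r=1$ we also get $\e\widehat D_{n,m_s}(k,l)\ge s/2-C$. $\square$

\appendix
\section{Proofs of auxiliary results}

{\it Proof of Lemma \ref{lemB}.} In each case we bound the lower tail of $\Delta_n$ uniformly in $n$ and apply Lemma \ref{tail} to $1/\Delta_n$.

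1) The union bound gives $\p(\Delta_n\le1/\tau)\le C/\tau$.

2) If $\Delta_n\le\tau^{-2}$, then $X_0$ lies in a set of volume at most $v_d\tau^{-2}$ determined by the past. So $\p(\Delta_n\le\tau^{-2})\le\p(f(X_0)>\tau)+v_d/\tau$.

3) Let $a:=2+2d/\varepsilon$ and $\rho:=(\tau^{-a}/n)^{1/d}$. Two balls of radius $\rho$ whose centers are within distance $\rho$ share a ball of radius $\rho/2$. Keeping only the terms with $n<t\le2n$ in \eqref{kappa}, we obtain $\p(\Delta_n\le\tau^{-a})\le2^{d+1}\kappa(2n,\rho)$. Inequality \eqref{overlap} was proved without $(B;r)$. With $M=\tau$ and $J=\lceil\log_2\tau\rceil$ it gives, uniformly in $n$,
$$
\kappa(2n,\rho)\le2\p(p(X)>\tau)+\sum_{j\ge\log_2\tau}e_j+O(1/\tau).
$$
Since $\alpha_X$ is $(r+1)$-summable, $\sum_jj^re_j<\infty$. Changing the order of summation shows that the middle term is $r$-summable. $\square$

\vskip0.2cm
{\it Proof of Lemma \ref{cov}.} We recall the argument. By approximation, assume $\xi=\sum_ix_i\ind_{A_i}$ and $\eta=\sum_jy_j\ind_{B_j}$ for finite partitions. Put $c_{ij}:=\p(A_i\cap B_j)-\p(A_i)\p(B_j)$. For all signs $s_i,t_j=\pm1$ one has $|\sum c_{ij}s_it_j|\le4\alpha(\mathcal A,\mathcal B)$. Grothendieck's inequality says that this bound grows by at most a factor $K_G$ when $s_it_j$ is replaced by the scalar product of vectors from the unit ball of a Hilbert space. In the real case $K_G<2$, see \cite{Kr}. Hence $|\sum c_{ij}\langle x_i,y_j\rangle|\le8a\,\alpha(\mathcal A,\mathcal B)$. $\square$

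\vskip0.2cm
{\it Proof of Lemma \ref{miss}.} Let $z_i$ be the probability that none of $E_1,\dots,E_i$ occurs. Then $z_i\le(1-\pi)z_{i-1}+\alpha$, so $z_K\le(1-\pi)^K+\alpha/\pi$. Finally, $(1-\pi)^K\le1/(K\pi)$. $\square$

\vskip0.2cm
{\it Proof of Lemma \ref{tail}.} For a bounded nonincreasing $F\ge0$, comparison with an integral shows that $F(\tau^a)$ is $r$-summable if and only if $\int_0^\infty s^{r-1}F(e^s)\,ds<\infty$. Both assertions now follow from the identity
$$
\e\big((\log^+Z)^r-M^r\big)^+=r\int_M^\infty s^{r-1}\p(Z>e^s)\,ds,\qquad M\ge0 .\quad\square
$$

{\it Proof of Remark \ref{remB}.} In Section 3, condition $(B;r)$ enters only through Part (5d), which is not needed for Statement 1. So asymptotic unbiasedness forces $\e\log\zeta_n\to\e\log\zeta$. By \eqref{emp}, $\zeta_n\to\zeta$ in law, and Part (5c) then gives $\e\log^-\zeta_n\to\e\log^-\zeta<\infty$. For nonnegative variables, convergence in law together with convergence of the finite means implies uniform integrability. Thus $\{\log^-\zeta_n\}_{n\ge n_0}$ is uniformly integrable for some $n_0$.

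For $k=1$, considering only the indices $n<i\le2n$ shows that
$$\p(\Delta_n\le u)\le2\p(\zeta_{2n}\le2v_du).$$
Also $\Delta_n\ge\Delta_{n_0}/n_0$ for $n\le n_0$. These two bounds give $(B;1)$. $\square$

\vskip0.2cm
{\it Proof of Corollary \ref{cor1}.} Condition $(B;r)$ follows from Lemma \ref{lemB}: use 2) with $f=p$ in the first case and 3) in the second. Condition $(C;r)$ follows from \eqref{Lpoly} and the subadditivity of $\Lambda$. $\square$

\vskip0.2cm
{\it Proof of Corollary \ref{cor2}.} If the series converges, then $b\le\Lambda(b)$ is $1$-summable and $\Lambda(\alpha_Y)=O(\Lambda(b))$, so Theorem \ref{th1} applies. If it diverges, use Theorem \ref{th2} with an i.i.d.\ sequence $\mathbf X$. If $p\le Cq$, then $t\le\Lambda(t)\le Ct$ on $[0,1]$. $\square$

\vskip0.2cm
{\it Proof of Corollary \ref{cor3}.} It suffices to show that $\Lambda(t)=t^{1/\lambda_*+o(1)}$ as $t\to0$. Let $s>1$ satisfy $1-1/s<1/\lambda_*$. Then $s\Sigma_X^{-1}-(s-1)\Sigma_Y^{-1}$ is positive definite, so $p/q\in L^s(\QQ)$. H\"older's inequality gives $\Lambda(t)=O(t^{1-1/s})$.

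If $\lambda_*=1$, the lower bound is $\Lambda(t)\ge t$. Otherwise take a linear functional whose variance under $\PP$ is $\lambda_*$ times its variance under $\QQ$. Its upper level set of $\QQ$-measure $t$ has $\PP$-measure $t^{1/\lambda_*+o(1)}$. $\square$

\end{document}
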